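# Improved Inapproximability for the Maximum Duo-Preservation String Mapping Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give explicit limits on the approximation of the MAX DUO-PRESERVATION STRING MAPPING problem (MPSM). In [Boria et al., WABI 2014], ratios below 2380/2379 ≈ 1.0004 are ruled out unless P = NP, already for 2-MPSM, where no letter is used more than twice per string. First, we raise this bound to 159/158, for the same restriction and under the same assumption. Then we prove our main result: unless NP = ZPP, MPSM has no polynomial-time approximation of ratio 21/20. This holds even if no duo occurs more than three times per string, but our instances do not bound the number of occurrences of a letter. The proof encodes a system of parity equations in two randomly assembled strings and bounds the value of all mappings by a first moment argument. Finally, we derive the bound 21/20 for MAX 4-DIMENSIONAL MATCHING, again unless NP = ZPP.

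**Keywords:** Hardness of approximation, Max Duo-Preservation String Mapping, Randomized reduction, First moment method.

## 1 Introduction

Two genomes with the same genes can be compared by asking how much of the gene order survives from one to the other. If genes are duplicated, one must first decide which copies correspond. Given a string $A$ and a permutation $B$ of it, MIN COMMON STRING PARTITION [12] seeks the correspondence that breaks the fewest *duos*, that is, pairs of neighbouring letters. MAX DUO-PRESERVATION STRING MAPPING (MPSM), proposed by Chen et al. [8], counts the duos that survive instead. We write $k$-MPSM for the case where no letter has more than $k$ copies in a string.

Boria, Kurpisz, Leppänen and Mastrolilli [6] gave a 4-approximation for MPSM and an $(8/5+\varepsilon)$-approximation for 2-MPSM. The general ratio later dropped to 3.5 [4], 3.25 [7] and $2+\varepsilon$ [10]. For 2-MPSM a ratio of $1.4+\varepsilon$ is given in [16], and algorithms for small $k$ also appear in [1], in the language of genome adjacencies. Over a fixed alphabet there is an approximation scheme [5].

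Much less is known about where this progress has to stop. The APX-hardness proof of [6] uses a reduction from [12] and excludes ratios below $2380/2379$. To our knowledge, no explicit bound reaching 1.002 has been published since, even for unrestricted MPSM. We prove a bound of 1.05, assuming NP ≠ ZPP.

Two difficulties stand in the way. The first is shared by all problems in which an object has few neighbours. The copies of a variable are usually kept consistent by the amplifiers of Berman and Karpinski [2,9], and these account for most of the value of the instance. We borrow their *checkers*, but use too few to force consistency. Instead, we bound the gain of all inconsistent solutions at once, by a first moment computation. Such computations are classical for random regular graphs [3], and our product form is in the spirit of [11]. Randomized reductions analysed by a union bound over all solutions appear in [15,14].

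The second difficulty is specific to strings. Overlapping duos share a letter, so they cannot be wired together freely, and a solution can use the letters to coordinate its choices. We deal with this by placing the duos on the arcs of expander graphs over the alphabet. A concavity property of our gadgets then shows that the letters have no asymptotic effect on the first moment bound.

Section 2 proves the bound $159/158$ for 2-MPSM, assuming P ≠ NP. Section 3 proves the bound $21/20$ for MPSM with unbounded $k$, assuming NP ≠ ZPP. Section 4 transfers the latter to MAX 4-DIMENSIONAL MATCHING.

## 2 Hardness of Approximation for 2-MPSM

### 2.1 Preliminaries

**Definition 1.** MAX DUO-PRESERVATION STRING MAPPING (MPSM):

- ***Instance:*** strings $A=a_1\dots a_n$ and $B=b_1\dots b_n$ with the same multiset of letters.
- ***Solution:*** a *mapping*, that is, a permutation $\pi$ of $\{1,\dots,n\}$ with $a_i=b_{\pi(i)}$ for all $i$.
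- ***Objective:*** maximizing the number $f(\pi)$ of indices $i$ with $\pi(i+1)=\pi(i)+1$.

For such an index, the duos starting at $a_i$ and at $b_{\pi(i)}$ are said to be *preserved*. The optimal value is denoted by OPT.

*Remark 1.* If pairwise disjoint duos of $A$ are matched to equal, pairwise disjoint duos of $B$, then some mapping preserves them all, since the unused letters can be paired arbitrarily. Conversely, if two overlapping duos of one string are both preserved, then the three letters that they cover form a substring of the other string.

*Remark 2.* We describe an instance by a list of words $u_1,\dots,u_p$ on *side* $A$ and a list $u'_1,\dots,u'_{p'}$ on *side* $B$. After adding one-letter words, we may assume that both sides have the same multiset of letters. With new symbols $\alpha_i$ and $\beta_i$, put

$$A=u_1\alpha_1\cdots u_p\alpha_p\,\beta_1\cdots\beta_{p'},\qquad B=u'_1\beta_1\cdots u'_{p'}\beta_{p'}\,\alpha_1\cdots\alpha_p .$$

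No duo containing a new symbol occurs in both strings, so only duos inside the words can be preserved.

### 2.2 A Lower Bound of 159/158

Chlebík and Chlebíková [9] proved that MIN VERTEX COVER in 4-regular graphs is NP-hard to approximate within 1.019. We combine this with the standard operation of splitting a vertex into a path on three vertices.

**Proposition 1.** *Unless P = NP, 2-MPSM has no polynomial-time approximation of ratio $159/158$.*

*Proof.* Let $G$ be 4-regular, with $n$ vertices and minimum vertex cover of size $c\ge n/2$. By Petersen's theorem, $G$ is the union of two 2-factors. Orienting their cycles gives permutations $s,t$ of the vertices such that the edges of $G$ are the pairs $\{v,s(v)\}$ and $\{v,t(v)\}$.

For each vertex $v$, take two letters $x_v,y_v$ and three duos

$$d^1_v=x_{s^{-1}(v)}x_v,\qquad d^2_v=x_vy_v,\qquad d^3_v=y_vy_{t(v)} .$$

These $3n$ duos are distinct. We define two *links* at each letter:

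- at $x_v$, the links $d^1_v\to d^2_v$ and $d^1_v\to d^1_{s(v)}$;
- at $y_v$, the links $d^2_v\to d^3_v$ and $d^3_{t^{-1}(v)}\to d^3_v$.

At each letter, give one link to side $A$ and the other to side $B$. The only directed cycles of links are those that follow $s$ or $t$, and their links lie at distinct letters. We can therefore make sure that no cycle lies entirely on one side.

On each side, the links now partition the $3n$ duos into directed paths. We spell each path as a word in which consecutive duos overlap. Each letter belongs to three duos, two of which overlap in it, so it occurs exactly twice per side. This is an instance of 2-MPSM.

Each duo occurs once per side, and two linked duos overlap on exactly one side. By Remark 1, a set of duos can be preserved if and only if no two of them are linked.

Given an independent set $I$ of $G$, we can thus preserve $d^1_v,d^3_v$ for $v\in I$ and $d^2_v$ for $v\notin I$. Conversely, given $\pi$, the vertices $v$ for which both $d^1_v$ and $d^3_v$ are preserved form an independent set. Every other vertex contributes at most one duo, so this set has size at least $f(\pi)-n$.

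Hence $\mathrm{OPT}=2n-c\le 3c$. A mapping with $f(\pi)\ge\frac{158}{159}\mathrm{OPT}$ yields a vertex cover of size at most

$$2n-f(\pi)\le c+\frac{\mathrm{OPT}}{159}\le\frac{54}{53}\,c<1.019\,c. \qquad\square$$

## 3 Hardness of Approximation for MAX DUO-PRESERVATION STRING MAPPING

This section is devoted to our main result.

**Proposition 2.** *Unless NP = ZPP, MPSM has no deterministic polynomial-time approximation of ratio $21/20$. Unless NP ⊆ BPP, it has no randomized one. Both statements hold even if each duo occurs at most three times in each string.*

We reduce from systems of $m$ equations $\chi_e\,x_ux_vx_w=1$, where $\chi_e\in\{\pm1\}$ and $x_u,x_v,x_w$ are three distinct variables with values in $\{\pm1\}$. Håstad [13] proved that for every $\varepsilon\in(0,1/4)$ it is NP-hard to distinguish between:

- *yes-instances*, where some assignment satisfies at least $(1-\varepsilon)m$ equations;
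- *no-instances*, where every assignment satisfies at most $(1/2+\varepsilon)m$ equations.

We fix $\varepsilon=10^{-4}$. A multilinear function on a cube attains its maximum at a corner, so a no-instance satisfies

$$\frac1m\sum_e\chi_e\,z_uz_vz_w\le2\varepsilon\qquad\text{whenever all }z_v\in[-1,1].\tag{1}$$

### 3.1 The Construction

A *literal* is $x_v$ or $-x_v$, and it is *true* if its value is $+1$. The negation of a literal $\ell$ is written $\bar\ell$.

**Kinds.** Each equation gives rise to 20 *kinds* of gadgets. A kind has two or three *slots*, and each slot has a *label* $(\ell,S)$, made of a literal and a side $S\in\{A,B\}$.

- There are 8 *parity* kinds, one for each side $S$ and each of the four sign vectors with $\theta_1\theta_2\theta_3=-\chi_e$. The labels are $(\theta_1x_u,S)$, $(\theta_2x_v,S)$ and $(\theta_3x_w,S)$. The equation holds exactly when an even number of these three literals are true.
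- There are 12 *checker* kinds, two for each of the six literals $\ell$ on $x_u,x_v,x_w$. The labels are $(\ell,A)$ and $(\ell,B)$.

If $x_v$ occurs in $d_v\ge1$ equations, then each of the four labels $(\pm x_v,S)$ appears exactly $4d_v$ times among the kinds.

**Gadgets.** Number the kinds $j=1,\dots,20m$, and take a prime $q>40m$. All $o(\cdot)$ terms below refer to $q\to\infty$ and are uniform over the systems of equations. The alphabet is $\mathbb F_q^2$. The *arcs of kind* $j$ are the ordered pairs

$$\bigl(a,\ a+(z,jz^2)\bigr),\qquad a\in\mathbb F_q^2,\quad z\in\mathbb F_q\setminus\{0\}.$$

Every letter has $q-1$ outgoing and $q-1$ incoming arcs of each kind. There are no loops, and each arc has only one kind. The reverse of an arc is never an arc, since this would require $j+j'\equiv0\pmod q$ for two kinds $j,j'$.

On each arc $(a,b)$ we place one *gadget*, with its own copy of the slots of that kind. Each of these slots will be an occurrence of the duo $ab$ on the side given by its label. With $T=mq^2(q-1)$, there are $8T$ parity gadgets, $12T$ checkers and $48T$ slots.

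**Links.** A *class* is a triple $c=(a,\ell,S)$. Its *incoming* slots are those with label $(\bar\ell,S)$ whose arc ends at $a$. Its *outgoing* slots are those with label $(\ell,S)$ whose arc starts at $a$. If $x_v$ is the variable of $\ell$, both sets have size $n_c=4d_v(q-1)$.

In each class, independently, choose a uniformly random bijection from the incoming to the outgoing slots. Its pairs are the *links*. There are $\sum_cn_c=48T$ links, and $n_c\ge4(q-1)$, so

$$\sum_c\ln(n_c+1)=o(T).\tag{2}$$

**Words.** Every slot has one successor and one predecessor, so the links split the slots into cycles, each lying on one side. We apply Remark 2 to the following words.

- A cycle with arcs $(a_0,a_1),\dots,(a_{L-1},a_0)$ gives the word $a_0a_1\cdots a_{L-1}a_0$ on its side. Linked slots overlap in this word, except for one link, which we call *cut*.
- A parity gadget on $(a,b)$ with slots on side $S$ gives the word $ba$ on side $S$ and the word $abab$ on the other side.

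No duo occurs more than three times in either string. The word $abab$ can receive either two slots of its gadget or the word $ba$. Using just one slot therefore gains nothing, which is how parity enters.

### 3.2 From Mappings to Selections

A *selection* is a set $\sigma$ of slots containing zero or two slots of every gadget. It is *feasible* if no link has both its slots in $\sigma$. Its *value* is $8T+|\sigma|/2$.

Let $U(\sigma)$ be the number of links with neither slot in $\sigma$. If $\sigma$ is feasible, then $U(\sigma)=48T-2|\sigma|$, so

$$\mathrm{value}(\sigma)=20T-U(\sigma)/4.\tag{3}$$

Let $\Gamma$ be the largest value of a feasible selection. Call a link between two checkers a *twin* if the same checkers are also linked on the other side. Let $R$ be the number of links that are cut or twins.

**Lemma 1.** *We always have $\Gamma\le\mathrm{OPT}\le\Gamma+R$. Moreover $\mathbb E[R]=o(T)$.*

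*Proof.* Take a feasible selection. Match the two slots of each selected checker. In a parity gadget with two selected slots, match these to the two copies of $ab$ in $abab$. In any other parity gadget, match $ba$ to the middle of $abab$. All these duos are disjoint, so $\Gamma\le\mathrm{OPT}$ by Remark 1.

Now take a mapping $\pi$. Each preserved duo is $ab$ or $ba$ for a unique arc $(a,b)$, and we charge it to the gadget on that arc. A checker contributes at most 1 to $f(\pi)$.

For a parity gadget with slots on side $S$, the duo $ba$ occurs on side $S$ only as a whole word. Hence neither $aba$ nor $bab$ occurs there, and no two overlapping duos of $abab$ are both preserved. The gadget thus contributes at most 2, with equality only if exactly two of its slots are preserved.

Let $\sigma$ consist of the preserved slots of the checkers that contribute 1 and of the parity gadgets that contribute 2. This is a selection of value at least $f(\pi)$.

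Suppose that a link is not cut and has both slots in $\sigma$. These slots spell a string $abc$, which by Remark 1 also occurs on the other side. Both $(a,b)$ and $(b,c)$ are arcs, so that occurrence lies in the word of a cycle. The two gadgets then have slots on both sides, so they are checkers and the link is a twin.

We can therefore make $\sigma$ feasible by emptying at most $R$ gadgets, each at a cost of 1. This proves $\mathrm{OPT}\le\Gamma+R$.

To count cycles, reveal the links one at a time. When the successor of a slot is drawn among $i$ remaining candidates, at most one choice closes a cycle. The expected number of cut links is thus at most $\sum_c(1+\ln n_c)=o(T)$. Finally, given the links of one side, each is a twin with probability at most $1/(4(q-1))$. □

**Lemma 2.** *For a yes-instance, $\Gamma\ge(20-6\varepsilon)T$, whatever the links are.*

*Proof.* Fix an assignment that violates at most $\varepsilon m$ equations, and take the $24T$ slots whose literal is true. No two of them are linked, because linked slots have opposite literals. Discard those in parity gadgets of violated equations, of which there are at most $12\varepsilon T$. What remains is a feasible selection. □

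### 3.3 The First Moment

We want to show that, for a no-instance, $U(\sigma)$ is large for all feasible $\sigma$. To this end we bound the expectation of

$$Z=\sum_{\sigma\text{ feasible}}4^{-U(\sigma)} .$$

For $\varphi\in[0,1]$, define

$$g_1(\varphi)=\varphi,\qquad g_0(\varphi)=\Bigl(\sqrt{1-\varphi}+\tfrac18\sqrt\varphi\Bigr)^2=1-\tfrac{63}{64}\varphi+\tfrac14\sqrt{\varphi(1-\varphi)} .$$

Both functions are concave, and $g_0\ge1/64$. For $s\in\{2,3\}$, let $\mathcal E_s$ be the set of vectors in $\{0,1\}^s$ with zero or two ones. For $\varphi,\psi\in[0,1]^s$, put

$$W_s(\varphi,\psi)=\sum_{\omega\in\mathcal E_s}\ \prod_{i=1}^s\sqrt{g_{\omega_i}(\varphi_i)\,g_{\omega_i}(\psi_i)} .$$

A *profile* $F$ assigns a number $F(c)\in[0,1]$ to each class. For a gadget $\gamma$ on the arc $(a,b)$ with labels $(\ell_i,S_i)$, let $W_\gamma(F)=W_s(\varphi^a,\psi^b)$, where

$$\varphi^a_i=F(a,\ell_i,S_i),\qquad\psi^b_i=1-F(b,\bar\ell_i,S_i).\tag{4}$$

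**Lemma 3.** $\displaystyle\ln\mathbb E[Z]\le\max_F\sum_\gamma\ln W_\gamma(F)+o(T)$.

*Proof.* Give each slot a left end and a right end. A link joins the right end of an incoming slot to the left end of an outgoing slot. A *marking* is any set of ends. Given a selection and a marking, we weight each end as follows.

| | end marked | end unmarked |
|---|---|---|
| slot selected | 1 | 0 |
| slot not selected | 1/8 | 1 |

For one link, multiply the weights of its two ends, and sum over the two ways of marking exactly one of them. The result is $0$, $1$ or $1/4$ when two, one or none of its slots are selected. Hence $Z$ is the sum of the product of all weights, over all selections and all markings with exactly one marked end per link.

Fix a marking and a class $c$, and write $n=n_c$. Suppose that $k$ of the $n$ left ends in $c$ are marked, and put $F(c)=k/n$. The probability that every link of $c$ has exactly one marked end is zero unless $n-k$ of its right ends are marked. In that case it equals

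$$\binom nk^{-1}\le(n+1)\,F(c)^k\,(1-F(c))^{n-k}.$$

The inequality holds because $k$ is a most likely value of the binomial distribution with parameters $n$ and $k/n$.

Give the left ends in $c$ the parameter $F(c)$, and the right ends the parameter $1-F(c)$. Then $F(c)^k(1-F(c))^{n-k}$ is a product over these $2n$ ends: an end with parameter $\varphi$ contributes $\sqrt\varphi$ if it is marked and $\sqrt{1-\varphi}$ otherwise.

Group the markings by their profile $F$. There are at most $\prod_c(n_c+1)$ groups. For a fixed $F$, all terms are nonnegative, so we may extend the sum to all markings while keeping the parameters given by $F$.

Summing over its mark, an end with parameter $\varphi$ now contributes $\sqrt{g_1(\varphi)}$ if its slot is selected and $\sqrt{g_0(\varphi)}$ otherwise. The sum over selections factorizes over the gadgets. Therefore

$$\mathbb E[Z]\le\prod_c(n_c+1)^2\cdot\max_F\prod_\gamma W_\gamma(F),$$

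and (2) completes the proof. □

### 3.4 Eliminating the Letters

A profile may treat the same variable differently at different letters. We now show that this does not help. The key fact is that two vectors of $\mathcal E_s$ differ in at most two coordinates.

**Lemma 4.** *The function $\ln W_s(\varphi,\psi)$ is continuous on $[0,1]^{2s}$. It is concave in $\varphi$ for fixed $\psi$, and concave in $\psi$ for fixed $\varphi$.*

*Proof.* Continuity follows from $g_0\ge1/64$. By symmetry, it suffices to fix $\psi$. Let $c_\omega=\prod_i\sqrt{g_{\omega_i}(\psi_i)}$, and for positive numbers $t_{i,0},t_{i,1}$ define

$$L(t)=\ln\sum_{\omega\in\mathcal E_s}c_\omega\prod_i\sqrt{t_{i,\omega_i}} .$$

The function $L$ is nondecreasing in every coordinate, and $g_0,g_1$ are concave. It is thus enough to prove that $L$ is concave, the boundary points following by continuity.

Fix $t$ and a direction $\delta$. Draw $\omega$ with probability proportional to its term in the sum, and let $X_i=\delta_{i,\omega_i}/t_{i,\omega_i}$. The second derivative of $L$ in direction $\delta$ is

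$$\tfrac14\mathrm{Var}\Bigl(\sum_iX_i\Bigr)-\tfrac12\sum_i\mathbb E[X_i^2].$$

Let $X'$ be an independent copy of $X$. At most two of the differences $X_i-X'_i$ are nonzero, so

$$\mathrm{Var}\Bigl(\sum_iX_i\Bigr)=\tfrac12\,\mathbb E\Bigl[\Bigl(\sum_i(X_i-X'_i)\Bigr)^2\Bigr]\le\sum_i\mathbb E\bigl[(X_i-X'_i)^2\bigr]\le2\sum_i\mathbb E[X_i^2].$$

The second derivative is therefore at most 0. □

A *bias* assigns to each label a number $y(\ell,S)\in[-1,1]$, with $y(\bar\ell,S)=-y(\ell,S)$. For a kind $j$ with labels $(\ell_i,S_i)$, let

$$V_j(y)=\sum_{\omega\in\mathcal E_s}\ \prod_{i=1}^s g_{\omega_i}\!\Bigl(\frac{1+y(\ell_i,S_i)}2\Bigr).$$

**Lemma 5.** *For every profile $F$ there is a bias $y$ such that*

$$\sum_\gamma\ln W_\gamma(F)\le\frac Tm\sum_{j=1}^{20m}\ln V_j(y)+o(T),$$

*where the error term does not depend on $F$.*

*Proof.* Let $\bar F(\ell,S)$ be the mean of $F(a,\ell,S)$ over all letters $a$, and put $y(\ell,S)=\bar F(\ell,S)-\bar F(\bar\ell,S)$. This is a bias.

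Fix a kind $j$. Let $\bar\varphi$ and $\bar\psi$ be the means of the vectors in (4) over all letters. Let $\tilde\psi^a$ be the mean of $\psi^b$ over the arcs $(a,b)$ of kind $j$ that leave $a$.

Averaging over these arcs is an operator diagonalized by the characters of $\mathbb F_q^2$. Its nontrivial eigenvalues are

$$\frac1{q-1}\sum_{z\ne0}e^{2\pi\mathrm i(\alpha z+\beta jz^2)/q},\qquad(\alpha,\beta)\ne(0,0).$$

If the term $z=0$ is included, the sum vanishes for $\beta=0$, and is otherwise a Gauss sum of modulus $\sqrt q$. These eigenvalues thus have modulus at most $\lambda=(\sqrt q+1)/(q-1)$. By Parseval's identity, for a uniform letter $a$,

$$\mathbb E_a\|\tilde\psi^a-\bar\psi\|^2\le3\lambda^2=o(1).$$

By Lemma 4, $\ln W_s$ is bounded, uniformly continuous and concave in each argument. Averaging over the arcs of kind $j$, we obtain

$$\begin{aligned}\mathbb E_{(a,b)}\ln W_s(\varphi^a,\psi^b)&\le\mathbb E_a\ln W_s(\varphi^a,\tilde\psi^a)\\&\le\mathbb E_a\ln W_s(\varphi^a,\bar\psi)+o(1)\\&\le\ln W_s(\bar\varphi,\bar\psi)+o(1).\end{aligned}$$

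The error is uniform, because only the two functions $W_2$ and $W_3$ are involved.

Finally, $(\bar\varphi_i+\bar\psi_i)/2=(1+y(\ell_i,S_i))/2$. A nonnegative concave function $g$ satisfies $\sqrt{g(\varphi)g(\psi)}\le g((\varphi+\psi)/2)$, so $W_s(\bar\varphi,\bar\psi)\le V_j(y)$. Each kind has $T/m$ arcs, and the lemma follows by summing over the kinds. □

### 3.5 Using the Equations

We need one explicit inequality. For $r\in[0,1]$, define

$$p(r)=\frac{8+r}5,\qquad C(r)=4.004+0.5r-1.9r^2,$$

$$Y(r)=p(r)^2C(r),\qquad\xi(r)=\frac{62(1-r^2)}{(8+r)^2}.$$

**Lemma 6.** *For all $r_1,r_2,r_3\in[0,1]$,*

$$Y(r_1)Y(r_2)Y(r_3)\,\bigl(1-\xi(r_1)\xi(r_2)\xi(r_3)\bigr)\le1088 .$$

*Proof.* On $[0,1]$, the function $Y$ is positive. It is also concave, since

$$25\,Y(r)=256.256+96.064r-109.596r^2-29.9r^3-1.9r^4 .$$

Rounding up its tangents at $0.4$, $0.6$ and $0.9$ gives three upper bounds on $Y$:

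$$L_1=11.111-0.258r,\qquad L_2=12.375-2.775r,\qquad L_3=15.695-7.176r .$$

As $Y'(3/8)>0$, the maximum of $Y$ is at most $L_1(3/8)<11.02$. Also $0\le\xi\le1$. If some $r_i\ge0.94$, then $Y(r_i)\le L_3(0.94)<8.95$, and the product is at most $8.95\cdot11.02^2<1088$.

For the remaining case, we show that $Y\le11.5\,\xi^{1/10}$ on $[0,0.94]$. With $u=8+r$ we have $\xi=62(-1+16/u-63/u^2)$, whose second derivative $62(32u-378)/u^4$ is negative. Thus $\xi^{1/10}$ is concave.

We use $L_1$ on $[0,0.5]$, $L_2$ on $[0.5,0.75]$ and $L_3$ on $[0.75,0.94]$. A line lies below a concave function on an interval if it does so at both endpoints. The following table therefore proves the claim.

| $r$ | 0 | 0.5 | 0.75 | 0.94 |
|---|---|---|---|---|
| upper bound $M$ on the lines used at $r$ | 11.12 | 10.99 | 10.32 | 8.95 |
| upper bound on $(M/11.5)^{10}$ | 0.715 | 0.636 | 0.339 | 0.082 |
| lower bound on $\xi(r)$ | 0.968 | 0.643 | 0.354 | 0.090 |

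With $X=\xi(r_1)\xi(r_2)\xi(r_3)$, the product is now at most $11.5^3X^{1/10}(1-X)$. This is largest at $X=1/11$, where it equals $11.5^3\cdot10/11^{1.1}=1087.8\ldots$ □

**Lemma 7.** *For a no-instance and every bias $y$,*

$$\frac1m\sum_{j=1}^{20m}\ln V_j(y)\le-4\ln\frac{64}{17}+32\varepsilon .$$

*Proof.* Let $\kappa=63/64$. To a number $y\in[-1,1]$ we associate $r=\sqrt{1-y^2}$ and $h=65/64+r/4$. Then

$$g_1\Bigl(\frac{1+y}2\Bigr)=\frac{1+y}2,\qquad g_0\Bigl(\frac{1+y}2\Bigr)=\frac{h-\kappa y}2 .$$

We split the sum into one contribution for each equation $e$ and side $S$. For a given $(e,S)$, let $y_1,y_2,y_3$ be the biases of $(x_u,S),(x_v,S),(x_w,S)$, with associated numbers $r_i$ and $h_i$.

*Checkers.* Put $Q(y)=\bigl((1+y)^2+(h-\kappa y)^2\bigr)/4$. By the Cauchy–Schwarz inequality, a checker kind $j$ with literal $\ell$ satisfies

$$\ln V_j\le\tfrac12\ln Q(y(\ell,A))+\tfrac12\ln Q(y(\ell,B)).$$

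We charge each term to its side. Moreover,

$$2\bigl(Q(y)+Q(-y)\bigr)=1+y^2+h^2+\kappa^2y^2=\frac{8193}{2048}+\frac{65}{128}r-\frac{7809}{4096}r^2\le C(r).$$

In the last step, the difference is a quadratic with positive leading coefficient and negative discriminant. The equation has two checker kinds per literal. By concavity of the logarithm, their total charge to $(e,S)$ is

$$\sum_{i=1}^3\bigl(\ln Q(y_i)+\ln Q(-y_i)\bigr)\le2\sum_{i=1}^3\ln\frac{C(r_i)}4 .\tag{5}$$

*Parity gadgets.* For the parity kind with signs $\theta$,

$$8V_j=\prod_i(h_i-\kappa\theta_iy_i)+\sum_i(h_i-\kappa\theta_iy_i)\prod_{i'\ne i}(1+\theta_{i'}y_{i'}).$$

Average over the four sign vectors with product $-\chi_e$. The terms of degree one and two in $\theta$ cancel, and the mean of $8V_j$ is

$$h_1h_2h_3+h_1+h_2+h_3+\chi_e\Delta\,y_1y_2y_3,\qquad\Delta=\kappa^3+3\kappa=3.9069\ldots$$

Next, $h_1h_2h_3+h_1+h_2+h_3\le p(r_1)p(r_2)p(r_3)$. Both sides are multilinear in $(r_1,r_2,r_3)$, so it suffices to compare them at the corners of the cube. At corners with 0, 1, 2, 3 ones, the left side is below $4.095$, $4.603$, $5.174$, $5.825$. The right side equals $4.096$, $4.608$, $5.184$, $5.832$.

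Put $\mu_i=\Delta^{1/3}y_i/p(r_i)$. This number depends on the variable and the side, but not on the equation. Also $|\mu_i|^3\le\Delta/4.096<0.96$. By concavity of the logarithm, the four parity kinds contribute at most

$$4\ln\frac{p(r_1)p(r_2)p(r_3)}8+4\ln(1+\chi_e\mu_1\mu_2\mu_3).\tag{6}$$

*Summing up.* We have $\ln(1+z)=\frac12\ln(1-z^2)+\operatorname{artanh}z$ for $|z|<1$. Since $\Delta^2>2.48^3$, we also have $\mu_i^2\ge\xi(r_i)$. Adding (5) and (6), the contribution of $(e,S)$ is at most

$$2\ln\frac{Y(r_1)Y(r_2)Y(r_3)\bigl(1-\xi(r_1)\xi(r_2)\xi(r_3)\bigr)}{4096}+4\operatorname{artanh}(\chi_e\mu_1\mu_2\mu_3).$$

By Lemma 6, the first term is at most $2\ln(1088/4096)=-2\ln(64/17)$.

For the second term, expand $\operatorname{artanh}z=\sum_{d\text{ odd}}z^d/d$. For each odd $d$, apply (1) to the numbers $(\mu/0.96^{1/3})^d$ attached to the variables on side $S$. The mean over all equations of $\operatorname{artanh}(\chi_e\mu_1\mu_2\mu_3)$ is then at most

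$$2\varepsilon\sum_{d\text{ odd}}\frac{0.96^d}d=\varepsilon\ln49<4\varepsilon .$$

Each of the two sides thus contributes at most $-2\ln(64/17)+16\varepsilon$ per equation, on average. □

### 3.6 A Lower Bound of 21/20

*Proof of Proposition 2.* For a no-instance, Lemmas 3, 5 and 7 give

$$\ln\mathbb E[Z]\le\Bigl(-4\ln\frac{64}{17}+32\varepsilon+o(1)\Bigr)T .$$

By Markov's inequality, with probability at least $2/3$ we have both $Z\le6\,\mathbb E[Z]$ and $R\le6\,\mathbb E[R]$. Every feasible selection satisfies $4^{-U(\sigma)}\le Z$. In that event, (3) and Lemma 1 yield

$$\mathrm{OPT}\le\Bigl(20-\frac{\ln(64/17)-8\varepsilon}{\ln4}+o(1)\Bigr)T=(19.0443\ldots+o(1))\,T .$$

Let $q$ be the least prime exceeding both $40m$ and a sufficiently large absolute constant. The construction then takes polynomial time. Using Lemmas 1 and 2 for the first case, we obtain:

- for a yes-instance, $\mathrm{OPT}\ge\Gamma\ge19.999\,T$ always;
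- for a no-instance, $\mathrm{OPT}\le19.045\,T$ with probability at least $2/3$.

Run a $21/20$-approximation algorithm, and accept if it preserves more than $19.045\,T$ duos. Since $\frac{20}{21}\cdot19.999>19.046$, every yes-instance is accepted. A no-instance is rejected with probability at least $2/3$.

If the algorithm is deterministic, this gives NP ⊆ coRP, and hence NP = ZPP. If it is randomized, we repeat it and keep the best solution, which gives NP ⊆ BPP. □

## 4 A Consequence for MAX 4-DIMENSIONAL MATCHING

The 4-approximation of [6] sorts duos by the parity of their positions. The same parities turn our instances into matching instances.

**Definition 2.** MAX 4-DIMENSIONAL MATCHING:

- ***Instance:*** four disjoint sets, and a family of quadruples with one element in each set.
- ***Solution:*** a subfamily of pairwise disjoint quadruples.
- ***Objective:*** maximizing the size of the subfamily.

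For comparison with the following statement, the lower bound proved for this problem in [9] is $48/47$, under the weaker assumption P ≠ NP.

**Corollary 1.** *Unless NP = ZPP,* MAX 4-DIMENSIONAL MATCHING *has no deterministic polynomial-time approximation of ratio $21/20$.*

*Proof.* Take the strings of Section 3. The four sets are the odd and even positions of $A$ and the odd and even positions of $B$. Whenever a duo of $A$ equals a duo of $B$, their four positions form a quadruple. Let $\nu$ be the optimum of this instance.

By Remark 1, $\nu\le\mathrm{OPT}$. The first part of the proof of Lemma 1 matches only disjoint duos, so $\nu\ge\Gamma$. The gap of Subsection 3.6 therefore holds for $\nu$ as well. □

## References

1. Angibaud, S., Fertin, G., Rusu, I., Thévenin, A., Vialette, S.: On the Approximability of Comparing Genomes with Duplicates. Journal of Graph Algorithms and Applications 13(1), 19–53 (2009)
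2. Berman, P., Karpinski, M.: On Some Tighter Inapproximability Results. In: ICALP 1999. LNCS, vol. 1644, pp. 200–209. Springer (1999)
3. Bollobás, B.: The Independence Ratio of Regular Graphs. Proceedings of the American Mathematical Society 83(2), 433–436 (1981)
4. Boria, N., Cabodi, G., Camurati, P., Palena, M., Pasini, P., Quer, S.: A 7/2-Approximation Algorithm for the Maximum Duo-Preservation String Mapping Problem. In: CPM 2016. LIPIcs, vol. 54, pp. 11:1–11:8 (2016)
5. Boria, N., Gourvès, L., Paschos, V.Th., Monnot, J.: The Maximum Duo-Preservation String Mapping Problem with Bounded Alphabet. In: WABI 2021. LIPIcs, vol. 201, pp. 5:1–5:12 (2021)
6. Boria, N., Kurpisz, A., Leppänen, S., Mastrolilli, M.: Improved Approximation for the Maximum Duo-Preservation String Mapping Problem. In: WABI 2014. LNBI, vol. 8701, pp. 14–25. Springer (2014)
7. Brubach, B.: Further Improvement in Approximating the Maximum Duo-Preservation String Mapping Problem. In: WABI 2016. Springer (2016)
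8. Chen, W., Chen, Z., Samatova, N.F., Peng, L., Wang, J., Tang, M.: Solving the Maximum Duo-Preservation String Mapping Problem with Linear Programming. Theoretical Computer Science 530, 1–11 (2014)
9. Chlebík, M., Chlebíková, J.: Complexity of Approximating Bounded Variants of Optimization Problems. Theoretical Computer Science 354(3), 320–338 (2006)
10. Dudek, B., Gawrychowski, P., Ostropolski-Nalewaja, P.: A Family of Approximation Algorithms for the Maximum Duo-Preservation String Mapping Problem. In: CPM 2017. arXiv:1702.02405 (2017)
11. Galanis, A., Štefankovič, D., Vigoda, E.: Inapproximability for Antiferromagnetic Spin Systems in the Tree Nonuniqueness Region. Journal of the ACM 62(6) (2015)
12. Goldstein, A., Kolman, P., Zheng, J.: Minimum Common String Partition Problem: Hardness and Approximations. Electronic Journal of Combinatorics 12, R50 (2005)
13. Håstad, J.: Some Optimal Inapproximability Results. Journal of the ACM 48(4), 798–859 (2001)
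14. Lee, E., Svensson, O., Thiery, T.: Asymptotically Optimal Hardness for k-Set Packing and k-Matroid Intersection. arXiv:2409.17831 (2024)
15. Trevisan, L.: Non-approximability Results for Optimization Problems on Bounded Degree Instances. In: STOC 2001, pp. 453–461 (2001)
16. Xu, Y., Chen, Y., Lin, G., Liu, T., Luo, T., Zhang, P.: A (1.4 + ε)-Approximation Algorithm for the 2-Max-Duo Problem. arXiv:1702.06256 (2017)
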